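# Learning Neural Networks with Bounded Fan-in and Unbounded Output Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Two layer networks of threshold units with bounded fan-in are known to be efficiently learnable when their output weights are small. We study classification by networks whose output weights may be of any size. The only assumption is that, on each example, the output is at least a fraction $\gamma$ of the largest weight active on that example. We show that such networks, with $k$ hidden units of fan-in $d$ on $n$ real inputs, can be learned to error $\epsilon$ under every distribution in time $(nk/\gamma\epsilon)^{d^2k^{o(1)}}$. Polynomially many observations suffice if the exponent of the running time may grow as an arbitrarily small fixed power of $k$. The results cover decision lists and decision trees over these units. Earlier general methods for such lists give bounds exponential in a fixed power of $k$. The proof rests on a structure theorem: a small family of regions, computable without labels, always contains one on which the network is nearly equivalent to a network with small weights. The same theorem shows that decision lists of exact threshold gates need length $n^{\Omega(\log n)}$ to compute the inner product modulo two.

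**Index Terms** - Neural networks, bounded fan-in, computational learning theory, decision lists, attribute-efficient learning, iterative approximation, threshold circuits.

## 1 Introduction

Lee, Bartlett and Williamson [15] proved that two layer networks of threshold units can be learned in polynomial time, under any distribution, subject to two restrictions. The hidden units must have bounded fan-in, and the absolute values of the output weights must have a polynomially bounded sum. Auer, Kwek, Maass and Warmuth [1] obtained related results for other output units, again with bounds that depend on the size of the weights. For classification, these results concern networks whose margin is a noticeable fraction of their total weight.

The restriction on the weights has no statistical justification, since the VC-dimension of a network with $k$ hidden units is polynomial whatever the weights. The obstacle is computational. One can list all the ways in which a hidden unit splits the sample and find a consistent network by linear programming. With real inputs, however, that network may spend a separate unit on every example.

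The difficulty already appears for decision lists, which are networks with geometrically decreasing output weights. Rivest's algorithm [20] needs a sample that grows with the number of available tests, and here the number of tests grows with the sample. The same difficulty arises in Blum's model with infinitely many attributes [3]. It is closely related to the problem of learning a list of length $k$ over $n$ Boolean variables from $\mathrm{poly}(k,\log n)$ examples.

For that problem, Winnow [16] uses $2^{O(k)}\log n$ examples. Better bounds are known for lists with few alternations [9] and for special distributions [17]. The best general result we know of is that of Klivans and Servedio [14], who use $2^{\tilde O(k^{1/3})}\log n$ examples and time $n^{\tilde O(k^{1/3})}$. They represent the list by a polynomial threshold function of low degree and weight. A lower bound of Beigel [2] shows that the exponent $1/3$ cannot be improved by that approach (see also [21]).

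In this paper the fixed power of $k$ is replaced by $2^{O(\sqrt{\log k})}=k^{o(1)}$. The result holds for real inputs, for every distribution, and for every network with a *relative margin*. This means that the output is compared only with the weights active on the example at hand. The weights may span any number of orders of magnitude, provided that the active ones do not almost cancel.

The method also gives a lower bound for circuits. Exponential lower bounds for depth two threshold circuits are known when the top weights are small [12, 19] or the bottom weights are small [10], and for decision lists of threshold gates [22]. With large weights in both layers, we know only of polynomial bounds, such as those of Kane and Williams [13]. Chattopadhyay and Mande [7] showed that a simple subclass, the decision lists of *exact* threshold gates, already contains functions of exponential sign-rank. It therefore escapes the sign-rank method. We prove a superpolynomial lower bound for this class, which to our knowledge is the first.

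Both results come from Theorem 3, which finds a region on which one hidden unit is active and the units of larger weight almost never are. Guessing all the larger units would cost up to $k$ guesses. We show that each guess either increases the weight, in an auxiliary weighting, of many units of the network, or leads to a region where most of its units can be ignored.

Several tools are borrowed. The potential argument for the auxiliary weighting is the one used by Littlestone [16] and Clarkson [8]. Within a region we use the iterative approximation theorem of [15], whose iteration is a form of the method of Frank and Wolfe [11]. Generalization is proved by a transductive counting argument, as in Blum and Langford [6]. The last step of the circuit bound is the use of Parseval's identity familiar from statistical query lower bounds [5].

We do not reach polynomial time, and we do not handle arbitrary cancellation. Our hypotheses are not two layer networks, and only a small rate of noise is tolerated.

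Section 2 gives the model and states the results. Section 3 proves the structure theorem. Section 4 treats the sample complexity and Section 5 the algorithm. The proofs are completed in Section 6.

## 2 Learning Model and Statement of Results

Observations $(x,y)\in\mathcal X\times\{-1,1\}$ are drawn independently from an unknown distribution $P$. The error of a hypothesis $h$ is $\mathrm{er}(h)=P\{h(x)\ne y\}$. A hypothesis is a program, and each time bound below covers both learning and one evaluation of the hypothesis. As in [15], arithmetic on real numbers has unit cost.

A *hidden unit* is a function $g:\mathcal X\to\{0,1\}$. We identify it with the set on which it equals 1, and call it *active* there. For $\mathcal X\subseteq\mathbb R^n$, with $n\ge2$ and $1\le d\le n$, let $G_d$ be the class of linear threshold units that depend on at most $d$ coordinates. It includes the constant units.

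**Definition 1** *For a class $G$ of hidden units, $\mathcal N_k(G)$ is the class of networks $f=\sum_{i=1}^k w_ig_i$ with $g_i\in G$ and $w_i\in\mathbb R$. For $0<\gamma\le1$, such a network is $\gamma$-correct on $(x,y)$ if*

$$yf(x)>0\qquad\text{and}\qquad yf(x)\ge\gamma\max_i|w_i|\,g_i(x).$$

If $\sum_i|w_i|\le B$ and $yf(x)\ge1$, then $f$ is $1/B$-correct, so the bounded weight setting is included. More generally, $f$ is $\gamma$-correct whenever it has the right sign and $\sum_i|w_i|g_i(x)/|f(x)|\le1/\gamma$. This ratio is the condition number of the sum, which governs its accuracy in floating point arithmetic.

A *decision list* of length $k$ consists of units $g_1,\dots,g_k$, with $g_k\equiv1$, and labels $b_1,\dots,b_k$. It outputs the label of the first active unit. The network $\sum_ib_i3^{-i}g_i$ is $\frac12$-correct on every example labelled by the list.

Throughout, $k\ge2$ and $0<\epsilon,\delta<1/2$. Constants in asymptotic notation are absolute.

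**Theorem 1** *Suppose that some network in $\mathcal N_k(G_d)$ is $\gamma$-correct with probability one, and put $K=nk/(\gamma\epsilon)$. Given $k,d,\gamma,\epsilon,\delta$, one can find a hypothesis that has error at most $\epsilon$ with probability at least $1-\delta$, within either of the following bounds.*

*(a) The time and the number of observations are at most*

$$K^{\,d^2\,2^{O(\sqrt{\log k})}}\log^2(1/\delta).$$

*(b) For any chosen integer $t\ge1$, the number of observations and the time are respectively at most*

$$\Big(\frac{k}{\gamma\epsilon}\Big)^{O(2^t)}d^2\log^2n\,\log\frac1\delta\qquad\text{and}\qquad\exp\!\Big(O\big(t4^tk^{1/t}d^2\log^2K\big)\Big)\log^2\frac1\delta .$$

For fixed $t$, the sample size in (b) is polynomial in $k$ and $\log n$. The time bound in (b) has $\log^2n$ in its exponent, so the algorithm of [14] remains faster when $k$ is a small power of $\log n$. Theorem 4 extends both parts to other hidden units and to a small rate of arbitrary label noise.

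**Corollary 1** *The bound of Theorem 1(a), with $\gamma=1/2$, holds for learning decision lists of length $k$ and decision trees with $k$ leaves whose tests belong to $G_d$. With $d=1$, it also holds for decision lists of length $k$ over an infinite set of Boolean attributes, when each instance is given as a list of at most $n$ attributes that are present.*

For the lower bound, an *interval gate* tests whether a linear form in its inputs lies in a given interval, or whether it lies outside that interval. Its fan-in and its real coefficients are unrestricted. Threshold gates are interval gates. So are exact threshold gates, which test a linear equation.

**Theorem 2** *Suppose that a network with $k$ interval gates as hidden units is $\gamma$-correct on every $(z,x)\in\{0,1\}^n\times\{0,1\}^n$, with label $(-1)^{z\cdot x}$. Then*

$$n\le2^{O(\sqrt{\log k})}\log(2/\gamma).$$

*Thus $k=n^{\Omega(\log n)}$ whenever $\gamma\ge2^{-n^{0.99}}$. In particular, every decision list of exact threshold gates computing the inner product modulo two has length $n^{\Omega(\log n)}$.*

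## 3 Local Approximation by Networks with Small Weights

In this section $W$ is a nonempty finite set and $\mathcal G$ is an indexed family of at most $D$ sets, where $D\ge2$. Only the intersections of these sets with $W$ matter. Ties are broken by fixed orderings of the points and sets.

Fix an integer $t\ge1$ and a number $0<\alpha\le1/(12k)$. Put

$$\lambda=\lceil k^{1/t}\rceil,\qquad \mu=\alpha^{5\cdot2^t},\qquad Q=\Big\lfloor\frac{\lambda\ln D}{\ln(1/\alpha)}\Big\rfloor,\qquad L=t(Q+2)\ln D.\tag{1}$$

**Theorem 3** *There is a family $\mathcal R(W)$ of at most $e^L$ subsets of $W$, each of size at least $\mu|W|$, with the following property. Let $T_1,\dots,T_s\in\mathcal G$, where $s\le k$, and let $Z\subseteq W$ satisfy*

$$|Z|\le\mu|W|,\qquad W\subseteq Z\cup T_1\cup\dots\cup T_s .$$

*Then there are $R\in\mathcal R(W)$ and $j\le s$ such that*

$$R\subseteq T_j\qquad\text{and}\qquad|R\cap(Z\cup T_1\cup\dots\cup T_{j-1})|\le\alpha|R|.$$

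*The family depends only on $W$, $\mathcal G$ and the parameters. It can be listed in time $e^L\,\mathrm{poly}(|W|,D,L)$.*

We need two lemmas. The first removes points that belong to too many rare sets. Removing points can create new rare sets, so the removal has to be repeated. For positive weights $\omega(g)$, write $\omega(\mathcal G)=\sum_{g\in\mathcal G}\omega(g)$.

**Lemma 1** *Given positive weights $\omega$ and $\theta>0$, one can find in polynomial time a set $\Omega\subseteq W$ with $|\Omega|\ge\frac34|W|$ and the following property. Call $g$ rare if $|g\cap\Omega|\le\theta|W|$. Then every $x\in\Omega$ satisfies*

$$\sum_{g\text{ rare},\ x\in g}\omega(g)\le4\theta\,\omega(\mathcal G).\tag{2}$$

**Proof.** Start with $\Omega=W$. While some $x\in\Omega$ violates (2), with rarity measured in the current $\Omega$, delete the first such $x$. For this deletion, charge $\omega(g)$ to every currently rare set $g$ containing $x$.

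A set that becomes rare stays rare, and afterwards loses at most $\theta|W|$ points. The total charge is therefore at most $\theta|W|\omega(\mathcal G)$. Each deletion is charged more than $4\theta\omega(\mathcal G)$, so there are at most $|W|/4$ deletions. $\square$

The second lemma shortens the list by a factor $\lambda$.

**Lemma 2** *For each integer $c\ge1$ there is a family $\mathcal S_c(W)$ of at most $D^{Q+2}$ subsets of $W$, each of size greater than $\alpha^{c+2}|W|$, with the following property. Suppose that $T_1,\dots,T_s\in\mathcal G$, where $s\le k$, cover at least half of $W$. Then there are $R\in\mathcal S_c(W)$ and $j\le s$ such that $R\subseteq T_j$ and fewer than $s/\lambda$ indices $i<j$ satisfy*

$$|T_i\cap R|>\alpha^c|R|.\tag{3}$$

**Proof.** Put $\theta=\alpha^{c+2}$ and $\beta=1/(4\lambda\alpha^2)$. Since $\lambda\le k$ and $\alpha\le1/(12k)$, we have $\beta\ge3/\alpha$. Start with all weights equal to 1, and perform $Q+1$ rounds of the following steps.

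1. Compute $\Omega$ from the current weights by Lemma 1.
2. Choose a set $T\in\mathcal G$ that is not rare, and record $R=T\cap\Omega$. Stop if there is no such set.
3. Multiply by $\beta$ the weight of every rare $g$ with $|g\cap R|>\alpha^c|R|$.

Let $\mathcal S_c(W)$ consist of all sets recorded under all sequences of choices in step 2. There are at most $D+D^2+\dots+D^{Q+1}\le D^{Q+2}$ of them. Each has more than $\theta|W|$ points.

We first bound the growth of the total weight. Averaging (2) over $x\in R$ gives

$$\sum_{g\text{ rare}}\omega(g)\frac{|g\cap R|}{|R|}\le4\alpha^{c+2}\omega(\mathcal G).$$

The sets selected in step 3 thus have total weight at most $4\alpha^2\omega(\mathcal G)$. One round multiplies $\omega(\mathcal G)$ by at most $1+4\alpha^2\beta=1+1/\lambda$.

Now fix $T_1,\dots,T_s$. In each round they cover at least $|W|/4$ points of $\Omega$. Since $s\theta<1/4$, one of them is not rare. Consider the run that always chooses the *first* set $T_j$ in the list that is not rare. The recorded set $R$ is contained in $T_j$, and every $T_i$ with $i<j$ is rare.

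Suppose that none of the $Q+1$ rounds of this run gives the required pair $(R,j)$. In every round, at least $s/\lambda$ indices $i<j$ then satisfy (3), and the corresponding weights are multiplied by $\beta$. No weight ever decreases. At the end of the run,

$$\beta^{(Q+1)/\lambda}\le\Big(\prod_{i=1}^s\omega(T_i)\Big)^{1/s}\le\omega(\mathcal G)\le De^{(Q+1)/\lambda}.$$

As $\beta/e>1/\alpha$, this implies $Q+1\le\lambda\ln D/\ln(1/\alpha)$, contrary to the definition of $Q$. $\square$

**Proof. (Theorem 3)** Put $p_i=5\cdot2^i-4$, so that $p_0=1$ and $p_i=2p_{i-1}+4$. Consider all chains

$$W=W_t\supseteq W_{t-1}\supseteq\dots\supseteq W_0,\qquad W_{i-1}\in\mathcal S_{p_{i-1}+1}(W_i).$$

Let $\mathcal R(W)$ be the family of their last members $W_0$. It has at most $D^{t(Q+2)}=e^L$ members, and the construction in Lemma 2 lists them in the stated time. Since $\sum_{i=1}^t(p_{i-1}+3)\le5\cdot2^t$, each has at least $\mu|W|$ points.

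Given $T_1,\dots,T_s$ and $Z$, we choose a chain and nonempty index sets $I_i\subseteq\{1,\dots,s\}$ with three properties.

(i) $|I_i|\le\lambda^i$.

(ii) The sets $T_l$ with $l\in I_i$ cover at least half of $W_i$.

(iii) The set $Z_i=Z\cup\bigcup\{T_l:l<\max I_i,\ l\notin I_i\}$ contains at most $\alpha^{p_i}|W_i|$ points of $W_i$.

For $i=t$ take $I_t=\{1,\dots,s\}$. The properties hold because $s\le\lambda^t$ and $\mu\le\alpha^{p_t}\le1/2$.

Assume that they hold for some $i\ge1$, and put $c=p_{i-1}+1$. Apply Lemma 2 to $W_i$ and the list $(T_l)_{l\in I_i}$, in its original order. This gives a set $W_{i-1}$ and an index $j\in I_i$. Let $I_{i-1}$ consist of $j$ and those $l<j$ in $I_i$ for which $|T_l\cap W_{i-1}|>\alpha^c|W_{i-1}|$.

Then $|I_{i-1}|-1<\lambda^{i-1}$, which gives (i) because both sides are integers. Property (ii) holds because $W_{i-1}\subseteq T_j$. For (iii), the set $Z_{i-1}$ is contained in the union of $Z_i$ and at most $k$ further sets, each containing at most a fraction $\alpha^c$ of $W_{i-1}$. Using $|W_{i-1}|>\alpha^{c+2}|W_i|$ and $p_i=2c+2$, we obtain

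$$\frac{|Z_{i-1}\cap W_{i-1}|}{|W_{i-1}|}\le\alpha^{p_i-c-2}+k\alpha^c=(k+1)\alpha^c\le\alpha^{p_{i-1}}.$$

At the last step $I_0=\{j\}$ is a singleton and $W_0\subseteq T_j$. Property (iii) is then the required inequality for $R=W_0$. $\square$

We use the theorem in the following form.

**Lemma 3** *Let the points of $W$ have labels $y(x)\in\{-1,1\}$. Suppose that some $f\in\mathcal N_k(\mathcal G)$ is $\gamma$-correct on all but at most $\mu|W|$ points. Then there are $R\in\mathcal R(W)$ and $F\in\mathcal N_k(\mathcal G)$ such that the absolute values of the output weights of $F$ sum to at most $B:=k/\gamma$, and $y(x)F(x)\ge1$ on all but at most $\alpha|R|$ points of $R$.*

**Proof.** Write $f=\sum_{i=1}^sw_iT_i$ with $|w_1|\ge\dots\ge|w_s|>0$. Let $Z$ be the set on which $f$ is not $\gamma$-correct. Outside $Z$ some unit is active, so Theorem 3 applies and gives $R$ and $j$. Put

$$F=\frac1{\gamma|w_j|}\sum_{i\ge j}w_iT_i .$$

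Each output weight of $F$ has absolute value at most $1/\gamma$. At a point of $R$ outside $Z\cup T_1\cup\dots\cup T_{j-1}$, the largest active weight has absolute value $|w_j|$, and $F=f/(\gamma|w_j|)$. Hence $yF\ge1$ there. $\square$

## 4 Sample Complexity

The regions of Section 3 depend on all the points of $W$, but on none of their labels. We exploit this by building them from labelled and unlabelled points together.

**Definition 2** *A class $G$ of hidden units is $(n,v)$-enumerable, where $n\ge2$ and $v\ge1$, if it induces at most $(nN)^v$ subsets on any sequence of $N\ge2$ instances, and these can be listed in time $(nN)^{O(v)}$.*

The class $G_d$ induces at most $n^d(eN)^{d+1}$ subsets on $N$ instances. The subroutine *SPLITTING* of [15, Lemma 4] lists them in $O(2^dd^3n^{2d}N^{2d+2})$ steps. Thus $G_d$ is $(n,2d+2)$-enumerable.

Fix an $(n,v)$-enumerable class and instances $x_1,\dots,x_{2m}$. Let $\mathcal G$ be the induced family of subsets of $\{1,\dots,2m\}$, and take $D=(2nm)^v$ in (1). In this section and the next, assume $\alpha\le\epsilon\gamma^2/(16k^2)$ and put

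$$B=k/\gamma,\qquad J=\lceil32B^2/\epsilon\rceil,\qquad M=\lceil\mu^{-1}\ln(2/\epsilon)\rceil .$$

A *short network* is a function $H_J$ obtained from $H_0=0$ by

$$H_j=\Big(1-\frac2{j+1}\Big)H_{j-1}+\frac2{j+1}\sigma_jBg_j,\qquad\sigma_j\in\{-1,1\},\quad g_j\in\mathcal G.\tag{4}$$

There are at most $(2D)^J$ short networks.

A *candidate labelling* is any labelling of $\{1,\dots,2m\}$ produced as follows. Start with $W=\{1,\dots,2m\}$. While $|W|>\epsilon m$, choose $R\in\mathcal R(W)$ and a short network $H$, label $R$ by $\mathrm{sign}(H)$, and remove $R$ from $W$. Give the remaining points the label $+1$. We take $\mathrm{sign}(0)=1$.

**Lemma 4** *Suppose that*

$$m\ge\frac2{\epsilon^2}\Big(M\big(L+J\ln(2D)\big)+\ln\frac1\epsilon\Big).\tag{5}$$

*Fix observations $(x_i,y_i)$ for $i\le2m$. From each pair $\{2i-1,2i\}$, independently choose one index uniformly at random as a training index, and call the other a test index. With probability at least $1-\epsilon$, every candidate labelling makes at most $\epsilon m$ more test errors than training errors.*

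**Proof.** Each stage removes at least a fraction $\mu$ of $W$. Since $2m(1-\mu)^M\le\epsilon m$, there are at most $M$ stages. Hence there are at most $(e^L(2D)^J)^M$ candidate labellings. They are determined by the sequence of instances, and so do not depend on which indices are training indices.

For a fixed labelling, the number of test errors minus the number of training errors is a sum of $m$ independent symmetric random variables in $[-1,1]$. By Hoeffding's inequality, it exceeds $\epsilon m$ with probability at most $e^{-\epsilon^2m/2}$. The union bound and (5) complete the proof. $\square$

Each of $M$, $J$, $t$, $\lambda$ and $1/\epsilon$ is at most $\alpha^{-O(2^t)}$. The right side of (5) is therefore at most $\alpha^{-O(2^t)}v^2\ln^2(2nm)$. It follows that (5) holds for some

$$m=\alpha^{-O(2^t)}\,v^2\ln^2(2nv).\tag{6}$$

## 5 Loading Algorithm and Computational Complexity

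We now find a candidate labelling with few training errors. The algorithm sees all $2m$ instances, but only the training labels. Within each region it uses the following result.

**Lemma 5 (Lee, Bartlett and Williamson [15, Theorem 2])** *Let $U$ be a nonempty compact subset of a Hilbert space whose elements have norm at most $b$. Let $u^*$ be a point at distance $\Delta$ from the convex hull of $U$. Starting from $u_0=0$, put*

$$u_j=\Big(1-\frac2{j+1}\Big)u_{j-1}+\frac2{j+1}a_j,$$

*where $a_j\in U$ minimizes $\|u_j-u^*\|$. Then $\|u_j-u^*\|^2\le\Delta^2+4b^2/j$ for every $j\ge1$.*

The subroutine *FIT*$(R)$ is defined as follows. Let $S$ be the set of training indices in $R$. If $S$ is empty, return any short network. Otherwise give $\mathbb R^S$ the norm $\|u\|^2=|R|^{-1}\sum_{i\in S}u_i^2$, let $u^*=(1,\dots,1)$, and put

$$U=\Big\{\big(y_i\sigma Bg(i)-\xi_i\big)_{i\in S}:\ \sigma\in\{-1,1\},\ g\in\mathcal G,\ \xi\in[0,B]^S\Big\}.$$

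Run $J$ steps of the iteration in Lemma 5. Return the short network (4) formed from the chosen pairs $(\sigma,g)$. Each step takes time polynomial in $m$ and $D$, because for fixed $(\sigma,g)$ the best $\xi$ can be found one coordinate at a time.

**Lemma 6** *If $R$ and $F$ satisfy the conclusion of Lemma 3, then the sign of the network returned by FIT$(R)$ makes at most $\epsilon|R|$ training errors in $R$.*

**Proof.** We may assume that $S$ is nonempty. The elements of $U$ have norm at most $2B$. The function $F$ is a convex combination of functions $\pm Bg$. Hence the vector with coordinates

$$\min\{y_iF(i),1\}=y_iF(i)-\max\{y_iF(i)-1,0\}$$

lies in the convex hull of $U$. It differs from $u^*$ in at most $\alpha|R|$ coordinates, in each by at most $1+B\le2B$. Thus $\Delta^2\le4\alpha B^2\le\epsilon/4$, and Lemma 5 gives

$$\|u_J-u^*\|^2\le\epsilon/4+16B^2/J\le\epsilon .$$

If $H$ is the returned network, the $i$th coordinate of $u_J$ is at most $y_iH(i)$. Each training error therefore contributes at least $1/|R|$ to $\|u_J-u^*\|^2$. $\square$

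The full algorithm is shown in Figure 1.

```
COVER
    W := {1, ..., 2m};
    while |W| > εm
        for each R in ℛ(W)
            H_R := FIT(R);
        endfor;
        if some sign(H_R) makes at most ε|R| training errors in R then
            take the first such R and label it by sign(H_R);
            W := W \ R;
        else
            label every point +1 and halt;
        endif;
    endwhile;
    label the points of W by +1;
```

Figure 1: Algorithm *COVER*

**Lemma 7** *Assume (5). Then COVER halts in time $e^{O(L)}$. If some network in $\mathcal N_k(G)$ is $\gamma$-correct on all but at most $\mu\epsilon m$ of the $2m$ observations, COVER returns a candidate labelling with at most $3\epsilon m$ training errors.*

**Proof.** There are at most $M$ stages, each examining at most $e^L$ regions. By (5), the numbers $M$, $J$ and $L$ are at most $m$. Including the enumeration of $\mathcal G$, the time is $e^LD^{O(1)}=e^{O(L)}$.

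While $|W|>\epsilon m$, the given network is $\gamma$-correct on all but at most $\mu|W|$ points of $W$. By Lemmas 3 and 6, some region passes the test, so the output is a candidate labelling. The chosen regions are disjoint and contribute at most $2\epsilon m$ training errors in total. At most $\epsilon m$ points remain. $\square$

## 6 Main Results

**Theorem 4** *Let $G$ be $(n,v)$-enumerable, let $t\ge1$ be an integer, and let $0<\alpha\le\epsilon\gamma^2/(16k^2)$. Choose $m$ satisfying (5) and (6). Suppose that some $f\in\mathcal N_k(G)$ fails to be $\gamma$-correct with probability at most $\frac12\epsilon^2\alpha^{5\cdot2^t}$. Then there is an algorithm that uses $O(m\log(1/\delta))$ observations and time*

$$\exp\!\left(O\!\left(\frac{t\,k^{1/t}\,v^2\ln^2(2nm)}{\ln(1/\alpha)}\right)\right)\log^2\frac1\delta,\tag{7}$$

*and whose hypothesis has error at most $13\epsilon$ with probability at least $1-\delta$.*

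**Proof.** Draw $m$ training observations and $m$ test observations. Place the $i$th observation of each kind in positions $2i-1$ and $2i$, in an order decided by a fair coin, and run *COVER*. The observations are independent and identically distributed. Conditional on the resulting sequence, the training indices therefore have the distribution required by Lemma 4.

The expected number of observations on which $f$ is not $\gamma$-correct is at most $\mu\epsilon^2m$. By Markov's inequality, the hypothesis of Lemma 7 holds with probability at least $1-\epsilon$. Together with Lemma 4, this shows that there are at most $4\epsilon m$ test errors with probability at least $1-2\epsilon$. The expected fraction of test errors is thus at most $6\epsilon$.

To obtain a hypothesis, choose one test position uniformly at random. Store this position, the coins, the training observations and the other test instances. Define $h(x)$ to be the label that *COVER* assigns to the chosen position when its instance is $x$. *COVER* never reads test labels, so $\mathbf E[\mathrm{er}(h)]$ equals the expected fraction of test errors. Hence $\mathrm{er}(h)\le12\epsilon$ with probability at least $1/2$.

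Construct $\lceil\log_2(2/\delta)\rceil$ independent hypotheses in this way. With probability at least $1-\delta/2$, one has error at most $12\epsilon$. With $O(\epsilon^{-2}\log(1/\delta))$ further observations, all their errors can be estimated to within $\epsilon/2$ with probability at least $1-\delta/2$. Return the hypothesis with the smallest estimate.

Finally, $D\ge m\ge1/\alpha$, so $L=O(t\lambda\ln^2D/\ln(1/\alpha))$. Since $\lambda\le2k^{1/t}$, Lemma 7 gives (7). $\square$

**Proof. (Theorem 1)** Replace $\epsilon$ by $\epsilon/13$ and apply Theorem 4 with $v=2d+2$.

For (a), take $\alpha=\epsilon\gamma^2/(16k^2nv)$. Then $\ln(1/\alpha)=O(\log K)$, and (6) gives $\ln(2nm)=O(2^t\ln(1/\alpha))$. The exponent in (7) is

$$O\big(t4^tk^{1/t}v^2\log K\big).\tag{8}$$

With $t=\lceil\sqrt{\log_2k}\,\rceil$ we have $k^{1/t}\le2^t$, and so $t4^tk^{1/t}=2^{O(\sqrt{\log k})}$.

For (b), take $\alpha=\epsilon\gamma^2/(16k^2)$. The sample bound follows from (6), because $v=O(d)$ and $d\le n$. The time bound follows from (7), because $\ln(2nm)=O(2^t\log K)$. $\square$

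**Proof. (Corollary 1)** Decision lists were expressed as $\frac12$-correct networks in Section 2.

For trees we use Blum's conversion to lists [4]. A binary tree with at most $k$ leaves has a leaf at depth at most $\log_2k$. Make the conjunction of the tests leading to this leaf the first rule. Delete the leaf, replace its parent by its sibling subtree, and repeat. This gives an equivalent list of length at most $k$. Its tests are conjunctions of at most $\log_2k$ units of $G_d$ or their complements. These conjunctions form an $(n,O(d\log k))$-enumerable class, and the extra factor $\log^2k$ in (8) is absorbed by $2^{O(\sqrt{\log k})}$.

In the infinite attribute model, $N$ instances mention at most $nN$ attributes. Tests for the presence or absence of an attribute, together with the constants, induce at most $2nN+2$ subsets. The class is therefore $(n,2)$-enumerable. $\square$

**Proof. (Theorem 2)** Take $W=\{0,1\}^n$, $t=\lceil\sqrt{\log_2k}\,\rceil$ and $\alpha=\gamma/(12k)$. Put $\mu=\alpha^{5\cdot2^t}$, $B=k/\gamma$ and $q=\lceil2k/\mu\rceil$.

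We first construct a family $\mathcal G$ that does not depend on $z$. Write the linear form of the $i$th gate as $a_i\cdot x+b_i\cdot z$. Order $W$ by the value of $a_i\cdot x$, breaking ties arbitrarily. For every $z$, the gate accepts a segment of this order or the complement of a segment.

Mark the cuts following the first $\lfloor l2^n/q\rfloor$ points of the order, for $l=0,\dots,q$. Every cut is within $2^n/q$ points of a marked cut. Let $\mathcal G$ contain all segments between marked cuts, and their complements, for each of the $k$ orders. Then

$$|\mathcal G|\le2k(q+1)^2\le\mu^{-3}=:D.$$

Fix $z$, and label $x$ by $y(x)=(-1)^{z\cdot x}$. Replace each gate by a member of $\mathcal G$, by moving its two cuts to the nearest marked cuts. In total this changes gate values on at most $2k\cdot2^n/q\le\mu2^n$ points. On all other points the new network is $\gamma$-correct.

Lemma 3 now gives $R\in\mathcal R(W)$ and a network $F$ whose absolute weights sum to at most $B$, with

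$$\sum_{x\in R}y(x)F(x)\ge(1-\alpha-\alpha B)|R|\ge\tfrac12\mu2^n .$$

Some unit $T\in\mathcal G$ of $F$ must therefore satisfy

$$\Big|2^{-n}\sum_{x\in R\cap T}(-1)^{z\cdot x}\Big|\ge\frac\mu{2B}.\tag{9}$$

The left side is the absolute value of a Fourier coefficient of the indicator of $R\cap T$. By Parseval's identity, a given pair $(R,T)$ satisfies (9) for at most $4B^2/\mu^2$ values of $z$. Neither $\mathcal R(W)$ nor $\mathcal G$ depends on $z$, so

$$2^n\le e^LD\cdot4B^2/\mu^2 .$$

Since $\ln D=15\cdot2^t\ln(1/\alpha)$, (1) gives

$$n=O\big(t\lambda4^t\ln(12k/\gamma)\big)\le2^{O(\sqrt{\log k})}\log(2/\gamma).$$

If $\gamma\ge2^{-n^{0.99}}$, this forces $\sqrt{\log k}=\Omega(\log n)$. Decision lists have $\gamma=1/2$. $\square$

## 7 Discussion and Open Problems

The bound on the output weights of a bounded fan-in classifier can be replaced by a relative margin, at the cost of a factor $k^{o(1)}$ in the exponent of the running time. Whether polynomial time is possible remains open, even for decision lists. In our proof, $t$ levels require about $k^{1/t}$ guesses each, up to logarithmic factors, while each level doubles the exponent of the tolerated noise rate. Balancing these two costs gives $2^{O(\sqrt{\log k})}$. If the second cost grew polynomially with $t$, the same method would give quasi-polynomial time.

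A second question is whether the relative margin can be removed. Every threshold function of $k$ Boolean variables has integer weights of size $2^{O(k\log k)}$ [18]. Every network classifier therefore has a representation with relative margin $2^{-O(k\log k)}$, but our bounds give nothing useful there. Suppose that, without a margin, one could construct a comparably small family of test functions, one of which always correlates with the label, with the same tolerance for exceptional points. The proof of Theorem 2 would then give a superpolynomial lower bound for all depth two threshold circuits.

Finally, the algorithm of [15] is fully agnostic, whereas Theorem 4 tolerates only a small rate of noise. For fixed $t$ this rate is inverse polynomial in $k/(\gamma\epsilon)$ and independent of the input dimension. It would be useful to know how far it can be raised, and whether comparable bounds hold in the mistake bound model.

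## References

[1] P. Auer, S. Kwek, W. Maass, and M. K. Warmuth. Learning of depth two neural networks with constant fan-in at the hidden nodes. In *Proc. 9th Conference on Computational Learning Theory*, 1996.

[2] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

[3] A. Blum. Learning Boolean functions in an infinite attribute space. *Machine Learning*, 9:373–386, 1992.

[4] A. Blum. Rank-$r$ decision trees are a subclass of $r$-decision lists. *Information Processing Letters*, 42:183–185, 1992.

[5] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *Proc. 26th ACM Symposium on Theory of Computing*, 1994.

[6] A. Blum and J. Langford. PAC-MDL bounds. In *Proc. 16th Conference on Learning Theory*, 2003.

[7] A. Chattopadhyay and N. S. Mande. A short list of equalities induces large sign rank. In *Proc. 59th IEEE Symposium on Foundations of Computer Science*, 2018. Earlier version: arXiv:1705.02397.

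[8] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[9] A. Dhagat and L. Hellerstein. PAC learning with irrelevant attributes. In *Proc. 35th IEEE Symposium on Foundations of Computer Science*, 1994.

[10] J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, and H. U. Simon. Relations between communication complexity, linear arrangements, and computational complexity. In *Proc. FSTTCS*, 2001.

[11] M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

[12] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46:129–154, 1993.

[13] D. M. Kane and R. Williams. Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits. In *Proc. 48th ACM Symposium on Theory of Computing*, 2016.

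[14] A. R. Klivans and R. A. Servedio. Toward attribute efficient learning of decision lists and parities. *Journal of Machine Learning Research*, 7:587–602, 2006.

[15] W. S. Lee, P. L. Bartlett, and R. C. Williamson. Efficient agnostic learning of neural networks with bounded fan-in. *IEEE Trans. on Information Theory*, 42:2118–2132, 1996.

[16] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[17] P. M. Long and R. A. Servedio. Attribute-efficient learning of decision lists and linear threshold functions under unconcentrated distributions. In *Advances in Neural Information Processing Systems 19*, 2006.

[18] S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

[19] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, volume 1, 1993.

[20] R. L. Rivest. Learning decision lists. *Machine Learning*, 2:229–246, 1987.

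[21] R. A. Servedio, L.-Y. Tan, and J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. In *Proc. 25th Conference on Learning Theory*, 2012.

[22] G. Turán and F. Vatan. Linear decision lists and partitioning algorithms for the construction of neural networks. In *Foundations of Computational Mathematics*, Springer, 1997.
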